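# Boundedly Many Augmentation Blocks Suffice in Every Lie Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformed Risk Minimization (TRM) learns a predictor together with a distribution of augmentations. Its SCALE implementation restricts this distribution to a composition of independent blocks. We show that, for connected families of transformations, the restriction costs only constants if the generators of the blocks may be learned.

Let $A$ be a connected, open, relatively compact neighborhood of the identity in any Lie group of dimension $d$. We prove that $A$ lies in the support of a composition of at most $C(d)$ one-parameter blocks, and that every transformation in this support is a product of at most $C(d)$ elements of $A$ and their inverses. The constant depends on neither the group nor the size or shape of $A$. In particular, the theorem covers the affine and projective groups.

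If $A$ lies in a fixed compact subset of a matrix group, the blocks also match the entropy and smoothing effect of every distribution on $A$, with constants depending on that subset. For compact groups and invariant designs, we deduce an oracle inequality for kernel regression in which learning the augmentation costs a constant factor and $O(\log n/n)$. Our constants are not explicit.

## 1 Introduction

Useful augmentations seldom form a group. A digit keeps its label under a small rotation and loses it under a large one, and the amount of shear it tolerates can depend on the rotation already applied. The harmless transformations may therefore fill a thin, curved or winding part of the transformation group.

Learning algorithms search over much simpler objects. The SCALE algorithm of Chatzipantazis et al. (2023) composes a few independent blocks, and each continuous block moves a uniform random distance along a one-parameter subgroup. Their zero-gap result assumes that the search space contains a distribution supported on exact invariances. It leaves open how well such compositions can express approximate invariances of unknown shape.

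Our goal is a representation theorem for this parametrization. It should be:

1. *Faithful*: the blocks should produce all the desired transformations, and nothing much more harmful.
2. *Uniform*: the number of blocks should not grow as the desired set becomes thinner, longer or more irregular.
3. *General*: it should cover noncompact, nonsolvable groups. Rotations, scalings and shears already generate $\mathrm{GL}_2^+(\mathbb R)$.

Our contributions are as follows:

1. We prove such a theorem for connected sets in all Lie groups, with constants depending only on the dimension (Theorem 3.1).
2. For transformations of bounded range in a matrix group, we extend the comparison from supports to distributions (Theorem 3.2).
3. We derive an approximate zero-gap result, a comparison of entropy-regularized objectives and, for compact groups, a finite-sample guarantee (Section 4).

## 2 Augmentation Hypothesis Spaces

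### 2.1 Preliminaries on Transformed Risk Minimization

Let a Lie group $G$, with identity $e$ and Lie algebra $\mathfrak g$, act on the input space. For a bounded loss $l$, a model $h\in\mathcal H$ and a distribution $Q$ on $G$, the standard and transformed risks are
$$R_{RM}(h)=\mathbb E\,l(h(X),Y),\qquad R_{TRM}(h,Q)=\mathbb E_{g\sim Q}R_{RM}(h\circ g).$$
As in Chatzipantazis et al. (2023), consider models with $\mathcal H\circ G\subseteq\mathcal H$. Define the *invariance defect*
$$\Delta(g)=\sup_{h\in\mathcal H}|R_{RM}(h\circ g)-R_{RM}(h)|.$$
It vanishes on distributional invariances. The closure assumption gives
$$\Delta(g^{-1})=\Delta(g),\qquad \Delta(gg')\le\Delta(g)+\Delta(g').\tag{1}$$

Write $E^{[m]}$ for the set of products of at most $m$ elements of $E\cup E^{-1}$. If $\Delta\le\varepsilon$ on $E$, then $\Delta\le m\varepsilon$ on $E^{[m]}$. Containment in a bounded power thus controls the defect for all learning problems at once.

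We fix a right Haar measure $\mu$. The entropy of $Q$ is $H(Q)=-\int q\log q\,d\mu$ if $Q$ has density $q$, and $-\infty$ otherwise.

### 2.2 From fixed blocks to learned blocks

A *region* is a connected, open, relatively compact subset of $G$ containing $e$. A *block law* with generators $X_1,\dots,X_K\in\mathfrak g$ is the distribution $\nu$ of
$$\exp(t_1X_1)\cdots\exp(t_KX_K),\qquad t_i\ \text{independent and uniform on }[-1,1].\tag{2}$$
We denote its support by $P$. This is the continuous part of SCALE, with every block switched on and the ranges absorbed into the generators.

We let the generators be parameters, and this freedom is necessary. In $\mathbb R^2$, let $A$ be the $\delta$-neighborhood of a unit segment whose direction is missing from a prescribed finite list. A block from the list that stays in $A^{[C]}$ has length $O(C\delta)$, so the number needed to cover $A$ diverges as $\delta\to0$.

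## 3 Universality of Block Compositions

### 3.1 Supports in arbitrary Lie groups

**Theorem 3.1 (Bounded block decomposition).** *For every $d$ there is $C=C(d)$ with the following property. For every Lie group $G$ of dimension at most $d$ and every region $A\subseteq G$, there is a block law with at most $C$ generators whose support satisfies*
$$A\subseteq P\subseteq A^{[C]}.$$

For example, take any left-invariant Riemannian or sub-Riemannian distance on a connected Lie group. At every radius $r$, some block support lies between the balls of radii $r$ and $C(d)r$.

The proof is in Appendices A.1–A.5. It has four steps:

1. **Small paths.** A path near the identity generates, after rescaling, a nilpotent limit. A fixed point argument fills a box in that limit.
2. **Straightening.** A path very close to a one-parameter subgroup is equivalent to boundedly many segments, however far it travels or winds.
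3. **Extensions.** We keep track of continuous choices of factors. This lets us lift decompositions from quotients and reduces the problem to simple groups.
4. **Simple groups.** Either the path is very close to a proper subgroup and induction applies, or it generates all small directions. In the second case, conjugation expands these directions to the scale of the whole path.

### 3.2 Distributions of bounded range

Training depends on the sampling probabilities as well as the support. The next result controls them. Here $\delta_g*\nu'$ is the law of $gx$ for $x\sim\nu'$.

**Theorem 3.2 (Domination).** *Let $G$ be a closed matrix group and $\Omega\subseteq G$ a compact set. There is $C=C(G,\Omega)$ such that every region $A\subseteq\Omega$ admits a block law $\nu$ with at most $C$ generators, and a probability measure $\nu'$, satisfying $A\subseteq P\subseteq A^{[C]}$ and*
$$\nu\le C\,\delta_g*\nu'\qquad\text{for all }g\in P^{[3]}.\tag{3}$$

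The proof is in Appendix A.6. Averaging (3) over normalized Haar measure on $P^{[3]}$ gives
$$\frac{d\nu}{d\mu}\le\frac{C}{\mu(P^{[3]})}.\tag{4}$$
Hence $H(\nu)\ge H(Q)-\log C$ for *every* distribution $Q$ on $A$.

Averaging over $Q$ instead gives $\nu\le C\,Q*\nu'$. So, for every measure-preserving action and every function $F\ge0$,
$$\big\|\mathbb E_{g\sim\nu}F\circ g\big\|_2\le C\,\big\|\mathbb E_{g\sim Q}F\circ g\big\|_2.\tag{5}$$

## 4 TRM under Approximate Invariance

**Corollary 4.1 (Approximate zero gap).** *Let $G$ be any Lie group of dimension $d$, and suppose $\Delta\le\varepsilon$ on a region $A$. There is a block law $\nu$ with at most $C(d)$ generators, whose support contains $A$, such that*
$$\sup_{h\in\mathcal H}|R_{TRM}(h,\nu)-R_{RM}(h)|\le C(d)\,\varepsilon.$$

This follows from Theorem 3.1 and (1).

The variational form of TRM rewards entropy to prevent collapse to the identity. We next compare blocks with arbitrary distributions in the tradeoff between defect and entropy. As in SCALE, we allow a discrete block, which is an independent uniform element of a finite set $F$, multiplied on the right of (2).

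**Corollary 4.2 (Regularized objective).** *Let $G$ be a closed matrix group and $\Omega$ a relatively compact open neighborhood of $e$. Suppose $\Delta$ is continuous. For each $\lambda>0$ there is a law $\nu$, with at most $C=C(G,\Omega)$ continuous blocks and one discrete block, such that*
$$C^{-1}\max_{\operatorname{supp}\nu}\Delta-\lambda H(\nu)\le\mathbb E_Q\Delta-\lambda H(Q)+C\lambda$$
*for every distribution $Q$ on $\Omega$. The atoms of the discrete block lie in distinct components of one set $\{g\in\Omega:\Delta(g)<t\}$. If all these sets are connected, no discrete block is needed.*

Finally, we consider learning from samples. Let $G$ be a closed subgroup of $\mathrm U(p)$ that preserves the law of $X$. Assume $|Y|\le1$ and put $f(x)=\mathbb E[Y\mid X=x]$. Norms below are $L^2$ norms for the law of $X$, or its square.

Let $k\ge0$ be a bounded kernel that integrates to one in each variable, with integral operator $T$. Suppose that for some $L\ge2$,
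$$|k(x,gx')-k(x,g'x')|\le L\|g-g'\|.$$
Augmentation by $Q$ gives the kernel and estimator
$$k_Q(x,x')=\mathbb E_{g\sim Q}k(x,gx'),\qquad \hat f_Q=\frac1n\sum_{i=1}^nY_i\,k_Q(\cdot,X_i).$$

**Theorem 4.3 (Oracle inequality).** *In this setting, there is an estimator based on $2n$ independent observations such that*
$$\mathbb E\|\hat f-f\|^2\le C(G)\left[\|Tf-f\|^2+\inf_{A,Q}\Big\{\sup_{g\in A}\|f\circ g-f\|^2+\frac{\|k_Q\|^2}{n}\Big\}+\frac{\log(Ln)}n\right].$$
*The infimum is over all regions $A$ and all distributions $Q$ on $A$.*

The infimum is the bias–variance upper bound available to an oracle that chooses from an infinite-dimensional family of augmentations. Corollary 4.2 and Theorem 4.3 are proved in Appendix A.7.

## 5 Related Work

**Learning augmentations.** Augerino (Benton et al., 2020) and SCALE learn ranges for prescribed generators. Dehmamy et al. (2021) and Yang et al. (2023) learn the generators themselves. Chen et al. (2020) explain augmentation through variance reduction. Soleymani et al. (2026) give guarantees for discovering exact symmetries within a finite group. We study which approximate symmetries a composition of blocks can express.

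**Paths in Lie groups.** Yamabe (1950) proved that path-connected subgroups of Lie groups are Lie subgroups. Theorem 3.1 is a counterpart for sets, with a uniform bound on word length. Our use of fixed points follows the idea of Goto's (1969) proof.

**Balls and boxes.** Nagel et al. (1985) and Street (2011) compare control balls with boxes locally, under bounds on the vector fields and their brackets. In work on volume doubling, Eldredge et al. (2018, 2024) obtain estimates uniform over all radii and left-invariant metrics for $\mathrm{SU}(2)$ and its abelian products. Souris (2026) and Bi and Zhang (2026) prove uniform doubling for further families. Theorem 3.1 needs no metric and also holds in groups of exponential growth, where doubling fails.

**Approximate groups.** Breuillard et al. (2012) obtain progressions from finite sets of small doubling. We borrow their use of ultralimits, but assume connectedness in place of a growth bound. The alternative between growth and proximity to a subgroup appears in de Saxcé (2015). Our use of joint spectral radii follows Breuillard and Fujiwara (2021). The transport of spectral projections is due to Kato (1966).

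## 6 Conclusion

A number of learned blocks depending only on the dimension represents every region of every Lie group, up to a bounded power. For bounded ranges in matrix groups, the blocks also retain entropy and smoothing. These are representation and statistical results. We do not obtain explicit constants or show that gradient descent finds the generators.

## References

- G. Benton, M. Finzi, P. Izmailov, A. G. Wilson. Learning invariances in neural networks from training data. *NeurIPS*, 2020.
- C. Bi, Y. Zhang. Left-invariant metrics on step-two Carnot groups are uniformly doubling. arXiv:2608.06974, 2026.
- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.* 368, 2003.
- E. Breuillard, K. Fujiwara. On the joint spectral radius for isometries of non-positively curved spaces and uniform growth. *Ann. Inst. Fourier* 71, 2021.
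- E. Breuillard, B. Green, T. Tao. The structure of approximate groups. *Publ. Math. IHÉS* 116, 2012.
- F. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.* 4, 1960.
- E. Chatzipantazis, S. Pertigkiozoglou, K. Daniilidis, E. Dobriban. Learning augmentation distributions using transformed risk minimization. *TMLR*, 2023. arXiv:2111.08190.
- S. Chen, E. Dobriban, J. Lee. A group-theoretic framework for data augmentation. *JMLR* 21, 2020.
- C. Chevalley. *Theory of Lie Groups I*. Princeton, 1946.
- N. Dehmamy, R. Walters, Y. Liu, D. Wang, R. Yu. Automatic symmetry discovery with Lie algebra convolutional network. *NeurIPS*, 2021.
- N. de Saxcé. A product theorem in simple Lie groups. *GAFA* 25, 2015.
- L. van den Dries, A. Lewenberg. T-convexity and tame extensions. *J. Symbolic Logic* 60, 1995.
- N. Eldredge, M. Gordina, L. Saloff-Coste. Left-invariant geometries on SU(2) are uniformly doubling. *GAFA* 28, 2018.
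- N. Eldredge, M. Gordina, L. Saloff-Coste. Uniform doubling for abelian products with SU(2). arXiv:2412.17102, 2024.
- M. Goto. On an arcwise connected subgroup of a Lie group. *Proc. AMS* 20, 1969.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- A. Knapp. *Lie Groups Beyond an Introduction*. Birkhäuser, 2002.
- A. Nagel, E. Stein, S. Wainger. Balls and metrics defined by vector fields I. *Acta Math.* 155, 1985.
- A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- N. P. Souris. Uniform doubling on compact homogeneous spaces with cyclic Lie brackets. arXiv:2609.06765, 2026.
- J. Whittaker. A mountain-climbing problem. *Canad. J. Math.* 18, 1966.
- H. Yamabe. On an arcwise connected subgroup of a Lie group. *Osaka Math. J.* 2, 1950.
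- J. Yang, R. Walters, N. Dehmamy, R. Yu. Generative adversarial symmetry discovery. *ICML*, 2023.

## A Appendix

### A.1 Paths, words and sequences

All paths and parameter functions are continuous and subanalytic. This class contains the piecewise analytic maps. It is closed under composition and under analytic or continuous semialgebraic operations. Any two points in a connected component of a compact subanalytic set are joined by such a curve (Bierstone and Milman, 1988).

A *path* is a map $\gamma:[0,1]\to G$ with $\gamma(0)=e$. A *segment* is a path $\sigma_X(s)=\exp(sX)$. A *clock* is a map $t:[0,1]\to[0,1]$ with $t(0)=0$. A *word* of length $m$ in a family $\Gamma$ of paths is a path
$$\tau\mapsto\gamma_1(t_1(\tau))^{\pm1}\cdots\gamma_m(t_m(\tau))^{\pm1},$$
where $\gamma_i\in\Gamma$ and the $t_i$ are clocks. Write $\alpha\prec_m\Gamma$ if $\alpha\circ s$ is a word of length at most $m$ for some surjective clock $s$. We use three properties.

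**(W1)** The relation is preserved by homomorphisms. It also lifts to covering groups, by uniqueness of path lifting.

**(W2)** Suppose a product $\omega$ of the above form has $\omega(0)=e$, but its parameters need not start at zero. Then $\omega\prec_{2m}\Gamma$. Indeed, write it as $\omega(\tau)\omega(0)^{-1}$, and first move both copies together from zero to their initial parameters. We may therefore conjugate by, and take commutators with, fixed values of words. We may also replace a finite family by the path that runs out and back along each member.

**(W3)** If $\alpha\prec_m\Gamma$ and every member of $\Gamma$ is $\prec_{m'}\Gamma'$, then $\alpha\prec_{mm'}\Gamma'$.

To prove (W3), substitute one factor at a time. Given a surjective clock $s$ and a clock $t$, we need clocks $a,b$, with $b$ surjective, such that $s\circ a=t\circ b$. Stop $s$ when it first reaches $1$, and prolong $t$ until it equals $1$. The mountain-climbing theorem for piecewise monotone functions (Whittaker, 1966) joins the initial and final corners within $\{(x,y):s(x)=t(y)\}$. Choose a subanalytic curve joining them, and stop it when $y$ first reaches the end of the original domain of $t$.

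**Sequences.** We prove uniform statements by considering a sequence of supposed counterexamples, indexed by $j$. Fix a nonprincipal ultrafilter. We suppress $j$, take limits along the ultrafilter, and assert statements for almost all $j$.

*Bounded* and *constant* refer to bounds independent of $j$, and $\mathcal O$ is the ring of bounded real sequences. An estimate valid for every selection $x_j\in E_j$ holds uniformly on $E_j$, as one sees by selecting nearly worst points.

Families of paths have bounded size. We write $\prec$ for $\prec_m$ with a constant $m$, and $\asymp$ when this holds in both directions. A path is *resolved* if it is $\asymp$ a family of segments.

### A.2 Small paths

**Lemma A.1.** *(a) Let each $E_j$ be a relatively compact subset of a fixed finite-dimensional space. Then $E_j$ contains a basis of its span in which all its elements have coordinates at most $2$ in absolute value.*

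*(b) The $\mathcal O$-algebra generated by finitely many bounded matrices is spanned by monomials of bounded length.*

*Proof.* For (a), take a basis whose volume is at least half the supremum, and apply Cramer's rule.

For (b), regard the real coordinates of the matrices as indeterminates. By Hilbert's basis theorem, the module generated by all monomials over the polynomial ring is generated by finitely many of them. Each coefficient is a fixed polynomial, so it is bounded at bounded arguments. ∎

A *frame* is a tuple $X_1,\dots,X_k$ of bounded matrices, linearly independent over $\mathbb R$, whose $\mathcal O$-span $\Lambda$ is closed under brackets. We call $\Lambda$ its *lattice*, and put
$$B(r)=\Big\{\sum_a t_aX_a:|t_a|\le r\Big\},\qquad \Sigma=\{\sigma_{X_1},\dots,\sigma_{X_k}\}.$$

The structure constants are bounded. Hence the Baker–Campbell–Hausdorff series converges on $B(r)$ for a constant $r>0$, with uniform derivative bounds in frame coordinates. By the inverse function theorem, $t\mapsto\prod_a\exp(t_aX_a)$ is an analytic chart of constant size in these coordinates. Writing $e^Z=(e^{Z/m})^m$, we get
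$$\exp Z(\cdot)\prec\Sigma\qquad\text{whenever }Z(\tau)\in B(C),\ Z(0)=0.\tag{6}$$
Also, $\operatorname{Ad}(e^Z)$ preserves $\Lambda$ for $Z\in\Lambda$.

**Lemma A.2.** *For each $p$ there is $\varepsilon_0>0$ with the following property. Any family $\Gamma$ of paths in $\mathrm{GL}_p(\mathbb C)$ within distance $\varepsilon_0$ of $I$ admits a frame with $\log\Gamma\subseteq B(C)$ and $\Gamma\asymp\Sigma$.*

*Proof.* By (W2), consider one path $\alpha$. It suffices to treat $\alpha\to I$ uniformly. Indeed, if no $\varepsilon_0$ and uniform constants existed, there would be paths within $1/j$ of $I$ for which the constant $j$ fails.

**Step 1 (Nilpotent limit).** Apply Lemma A.1(a) to $\log\alpha$, obtaining $Y_i=\log\alpha(t_i)$. By Lemma A.1(b), applied to the $\operatorname{ad}Y_i$, their iterated brackets span a finitely generated module $\Lambda$. It has a basis by (a), and this basis is a frame. All elements of $\Lambda$ tend to zero.

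The structure constants converge to those of a Lie algebra $\mathfrak l$. For $Z\in\Lambda$, the eigenvalues of $\operatorname{ad}Z$ tend to zero. By Engel's theorem, $\mathfrak l$ is nilpotent. Let $N$ be its simply connected group, with lower central series $N=N_1\supseteq N_2\supseteq\cdots$.

On every box of constant size, multiplication in logarithmic frame coordinates converges uniformly to that of $N$. To see this, note that $Z(t)=\log(e^Xe^{tY})$ solves
$$Z'=\psi(\operatorname{ad}Z)Y,\qquad \psi(z)=z/(1-e^{-z}).$$
The spectra tend to zero, so these vector fields converge smoothly on bounded coordinate sets. The limiting equation has a global polynomial solution. Continuous dependence proves the assertion.

**Step 2 (Approximate coordinates).** Choose the frame to consist of brackets of the $Y_i$, of lengths $w_a$, whose limits in $\mathfrak l$ form a basis adapted to the lower central series. Let $g_a$ be the corresponding group commutator of the $\alpha(t_i)$.

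Moving one entry along $\alpha$ gives a path $c_a\prec\alpha$ from $I$ to $g_a$. In frame coordinates, its limit points lie in a fixed compact subset of $N_{w_a}$. The limit of $\log g_a$ is the $a$-th basis vector modulo terms of higher weight.

Extend $c_a$ to $\mathbb R$ by $c_a(u)=g_a^{\lfloor u\rfloor}c_a(u-\lfloor u\rfloor)$. For an integer $T$ and $|u|\le T$,
$$c_a(u)=g_a^{-T}\prod_{l=-T}^{T-1}c_a\big(\min\{1,\max\{0,u-l\}\}\big),$$
so the parameters of this product depend continuously on $u$.

Let $\Psi(u)$ be the coordinate vector of $\log\prod_ac_a(u_a)$, on a box $D=\prod_a[-T_{w_a},T_{w_a}]$. Modulo $N_{w+1}$, factors of weight above $w$ vanish and factors of weight $w$ are central. Therefore
$$\lim\,\sup_{u\in D}|\Psi(u)_a-u_a|\le b_w\qquad(w_a=w),$$
where $b_w$ depends on $T_1,\dots,T_{w-1}$ but on no later $T$. Choose integers $T_w\ge b_w+2$ successively.

**Step 3 (Exact segments).** Fix $a$, and let $e_a$ be the $a$-th coordinate vector. For $s\in[0,1]$, the map $u\mapsto se_a+u-\Psi(u)$ sends $D$ into itself.

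Browder's theorem (1960) says that the fixed point set of a continuous family of self-maps of $D$ has a component meeting both $s=0$ and $s=1$. Here that component is subanalytic, so it contains a curve between these levels. Along the curve, $\prod_bc_b(u_b)=\exp(sX_a)$. By (W2) and (W3), $\sigma_{X_a}\prec\alpha$. The converse $\alpha\prec\Sigma$ is (6). ∎

### A.3 Straightening

Fix a sequence $R\ge2$. A quantity is *moderate* if its norm is at most $R^C$ for some constant $C$. It is *negligible* if its norm is at most $R^{-C}$ for every constant $C$.

**Lemma A.3.** *Let $\alpha$ be a path in $\mathrm{GL}_p(\mathbb C)$. Let $u:[0,1]\to[-1,1]$ have $u(0)=0$ and range containing $[0,1]$. Suppose $e^{sX}$ is moderate for $|s|\le1$, and $\alpha-e^{uX}$ is uniformly negligible. Then $\alpha$ is resolved.*

*Proof.* **Step 1 (Normal form).** Put two eigenvalues of $X$ in the same class if their difference tends to zero. Choose a representative $x_i$ of each class.

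For $|z|\ge c>0$, the set of $s\in[0,1]$ with $|e^{sz}-1|<3\eta$ has measure $O_c(\eta)$. We can thus choose a small constant $\eta$ and $s_0\in[0,1]$ with
$$|e^{s_0(x_i-x_l)}-1|\ge3\eta\qquad(i\ne l).$$
On the circle of radius $\eta|e^{s_0x_i}|$ about $e^{s_0x_i}$, the resolvent of $e^{s_0X}$ is moderate by Cramer's rule. Its Riesz projections $E_i$ are therefore moderate. They are the spectral projections of $X$ for our classes.

After a moderate change of basis with moderate inverse, $X=\bigoplus_i(x_iI+N_i)$, where the spectrum of $N_i$ tends to zero. Since $e^{N_i}$ is moderate, so is its principal logarithm $N_i$. Schur triangularization and a moderate diagonal rescaling make $\|N_i\|$ smaller than any prescribed constant. These changes preserve the hypotheses.

**Step 2 (Transport of projections).** Choose $h=\alpha(\tau_0)$ with $u(\tau_0)=s_0$, and set
$$c(\tau)=\alpha(\tau)h\alpha(\tau)^{-1}h^{-1},\qquad Y(\tau)=\log c(\tau).$$
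Then $Y$ is negligible. Apply Lemma A.2 to the paths $h^lch^{-l}$ for $0\le l\le2p^2$. We obtain a frame with $\Sigma\prec\alpha$, whose lattice $\Lambda$ contains all the $\operatorname{Ad}(h^l)Y(\tau)$.

For fixed $\tau$ and $s\in[0,1]$, put $h_s=e^{sY}h$ and $M=\operatorname{Ad}h_s$. The Riesz projections $P_i(s)$ of $h_s$ differ negligibly from $E_i$. Define
$$\Xi(s)=\frac1{2\pi i}\oint_{|z-1|=\eta}(z-M)^{-1}Y\,\frac{dz}{z-1}.$$
The Riesz projection of $M$ inside this circle takes the block diagonal part. Hence
$$(1-M)\Xi=Y-\sum_iP_i(s)YP_i(s).\tag{7}$$

We claim that $\Xi\in\Lambda$. Let $m_a$ be the eigenvalues of $M$ as a real linear map, and put
$$\chi(z)=\prod_a\frac{z-m_a}{\max(1,|m_a|)}.$$
This real polynomial has bounded coefficients, and $|\chi|$ is bounded below on the circle. By Cayley–Hamilton, $(z-M)^{-1}=q(z,M)/\chi(z)$, where $q(z,w)=(\chi(z)-\chi(w))/(z-w)$. Thus $\Xi$ is a bounded real combination of the $M^lY$ with $l<2p^2$. Each of these lies in $\Lambda$, because
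$$h_s^l=e^{sY}e^{s\operatorname{Ad}(h)Y}\cdots e^{s\operatorname{Ad}(h^{l-1})Y}h^l.$$
The same expansion shows that $\Xi$ is negligible.

Solve $\partial_sU=\Xi U$ with $U(0)=I$. By (7),
$$\partial_s(U^{-1}h_sU)=U^{-1}\Big(\sum_iP_i(s)YP_i(s)\Big)h_sU.$$
This derivative commutes with the Riesz projections of $U^{-1}h_sU$. Differentiating their contour integrals shows that these projections are constant. Since $h_1=\alpha h\alpha^{-1}$, the path $\alpha'=U(1)^{-1}\alpha$ commutes with the projections $P_i=P_i(0)$ of $h$.

Divide the $s$-interval into boundedly many short pieces. Solving the equation in logarithmic frame coordinates puts each propagator in $\exp B(r)$. It depends analytically on $Y(\tau)$. By (6), $U(1)\prec\Sigma$ as a path in $\tau$. Consequently $\alpha\asymp\{\alpha'\}\cup\Sigma$, and $\alpha'-\alpha$ is negligible.

**Step 3 (Unwinding).** Put $Z=\sum_ix_iP_i$ and $v=e^{-uZ}\alpha'$. Then $v$ differs negligibly from $\bigoplus_ie^{uN_i}$, so it stays as close to $I$ as we wish. It lies in the common centralizer $J$ of the $P_i$.

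Embed $J\times\mathbb R$ in $\mathrm{GL}_{p+2}(\mathbb C)$, representing $u$ by $\left(\begin{smallmatrix}1&\delta u\\0&1\end{smallmatrix}\right)$ for a small constant $\delta$. Lemma A.2 resolves $(v,u)$. The resulting segments are reparametrized words, so they lie in $J\times\mathbb R$. Applying the homomorphism $(v,u)\mapsto e^{uZ}v$ resolves $\alpha'$. ∎

### A.4 Lifting bounded paths

**Lemma A.4.** *Fix a simply connected Lie group $J$, a basis $Y_1,\dots,Y_k$ of its Lie algebra, and a compact set $\Omega\subseteq J$. There is $m$ such that every path in $\Omega$ is $\prec_m\{\sigma_{Y_1},\dots,\sigma_{Y_k}\}$.*

*Proof.* Consider parameter vectors for products of exponentials whose generators repeat the pattern $Y_1,\dots,Y_k$. Identify two vectors if, after padding with zeros, they are joined by a curve along which the product is constant. Sliding past zero parameters and cancelling inverse factors are such moves. The classes therefore form a group $W$ under concatenation, with an evaluation homomorphism $W\to J$.

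The chart $t\mapsto\prod_a\exp(t_aY_a)$ defines a map $\phi$ from a neighborhood of $e$ to $W$. It is a local homomorphism, since shrinking $x,y$ to $e$ contracts $\phi(x)\phi(y)\phi(xy)^{-1}$ within the fiber of $e$.

A local homomorphism from a simply connected Lie group to an abstract group extends globally (Chevalley, 1946, Chapter II). The extension of $\phi$ is a section of evaluation. It is onto because short one-letter products generate $W$. Hence any two vectors with the same product are equivalent.

Take a fine finite net $\{v_i\}$ of $\Omega$ containing $e$. Choose vectors $w_i$ representing the $v_i$, with the zero vector for $e$. While a path $\gamma$ is near $v_i$, represent it as $w_i\phi(v_i^{-1}\gamma)$. To switch to a neighboring $v_l$ at a point $g$, pause the path and use
$$w_i\phi(v_i^{-1}g)\sim w_i\phi(v_i^{-1}v_l)\phi(v_l^{-1}g)\sim w_l\phi(v_l^{-1}g).$$
The first move is local and uniform. The second comes from a finite list. The lengths and parameters thus stay bounded, regardless of the number of switches. ∎

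### A.5 Proof of Theorem 3.1

We prove the following statement by induction on $d$.

**Proposition A.5.** *For each $d$ there is $m$ such that every path $\gamma$ in a Lie group of dimension at most $d$ admits a family $\Sigma$ of at most $m$ segments with $\gamma\prec_m\Sigma$ and $\Sigma\prec_m\gamma$.*

To deduce the theorem, take short segments in $A$ along a basis of $\mathfrak g$ and its negatives. Their $d$-fold products contain a neighborhood $U$ of $e$. Cover $\overline A$ by finitely many sets $aU$ with $a\in A$. Choose a piecewise analytic path $\gamma$ in $A$ through these points and segments. Then $A\subseteq\gamma([0,1])^{[d+1]}$. The generators of Proposition A.5, repeated $m(d+1)$ times, give the required block law.

*Proof of Proposition A.5.* The case $d=0$ is trivial. For the induction step, it suffices to resolve every sequence of paths in groups of dimension $d$. By (W1), we may pass freely between connected groups with the same Lie algebra.

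**Step 1 (Substitution).** Suppose $\gamma_0\asymp\{\sigma_{X_i}\}$. There are words $w_i$ and surjective clocks $s_i$ with $w_i(\gamma_0)=\sigma_{X_i}\circ s_i$. By (W3), there are also a word $w$ and a surjective clock $s$ with
$$w(w_1(\gamma_0),w_2(\gamma_0),\dots)=\gamma_0\circ s.$$
Given another path $\gamma$, in any group, use the same clocks to define
$$\alpha_i=w_i(\gamma),\qquad \zeta=w(\alpha_1,\alpha_2,\dots)^{-1}(\gamma\circ s).\tag{8}$$
Then $\gamma\asymp\{\zeta,\alpha_1,\alpha_2,\dots\}$.

**Step 2 (Reduction to simple groups).** Take $G$ simply connected. Suppose it has a nontrivial connected normal subgroup $N$ of codimension at least two. This subgroup is closed, and induction resolves the image $\gamma_0$ of $\gamma$ in $G/N$.

In (8), $\zeta$ lies in $N$. Each $\alpha_i$ is the product of $\exp(s_i\tilde X_i)$ and a path in $N$, where $\tilde X_i$ lifts $X_i$. It is therefore the homomorphic image of a path in $\mathbb R\ltimes N$. These groups have dimension less than $d$, so $\gamma$ is resolved.

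If there is no such $N$, the Levi decomposition shows that $\mathfrak g$ is simple or solvable. In the solvable case, a minimal ideal is abelian, has dimension at most two, and has codimension at most one. Thus $G$ is a closed subgroup of a group of matrices
$$\begin{pmatrix}e^{ax}&z\\0&1\end{pmatrix}\oplus\begin{pmatrix}1&x\\0&1\end{pmatrix},\qquad x\in\mathbb R,\ z\in\mathbb C,$$
for some $a\in\mathbb C$. Choose $R$ to bound these matrices for $z=0$ and $|x|\le\max_\tau|x(\tau)|$. Rescale $z$ by conjugation until it is negligible along $\gamma$. Lemma A.3 applies.

**Step 3 (Normalization in a simple group).** There are finitely many real simple Lie algebras of dimension $d$, so fix $\mathfrak g$ and take $G=\operatorname{Aut}(\mathfrak g)^0$. Use a Cartan inner product. Let $K_0$ be the corresponding maximal compact subgroup, and $\mathfrak a$ a maximal abelian subspace of the symmetric part. We use the structure theory in Knapp (2002).

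Put $S=\gamma([0,1])^{[1]}$, and let $\rho$ be its joint spectral radius. There is a norm in which $S$ has operator norm at most $2\rho$. By John's theorem, some inner product gives the bound $2\sqrt d\,\rho$.

Project this inner product onto the totally geodesic $G$-orbit of the Cartan inner product in the space of positive definite matrices. The projection is equivariant and does not increase distances. After conjugation in $G$, we therefore have
$$R:=\max\{2,\max_{g\in S}\|g\|\}\le(2\rho)^C.$$
Bochi's inequality (2003) states that
$$\rho\le C\max_{l\le m}\ \max_{h\in S^l}\operatorname{rad}(h)^{1/l},$$
where $\operatorname{rad}$ is the spectral radius and $C,m$ depend only on $d$. Hence, if $R$ is unbounded, some product $h$ of boundedly many elements of $S$ satisfies
$$\operatorname{rad}(h)\ge R^c,\qquad c>0\text{ constant}.\tag{9}$$

The moderate numbers form a convex subring of the ultrapower of $\mathbb R$, whose maximal ideal consists of the negligible numbers. A maximal subfield $\mathbb k\supseteq\mathbb R$ of this ring is real closed and maps isomorphically onto its residue field (van den Dries and Lewenberg, 1995). Thus every moderate $x$ differs negligibly from a unique $x^\flat\in\mathbb k$. First-order statements transfer between $\mathbb R$, $\mathbb k$ and the ultrapower, by the Tarski–Seidenberg theorem.

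Consider the automorphisms $g^\flat$ of $\mathfrak g\otimes\mathbb k$, for all selections $g\in S$.

**Step 4 (The reducible case).** Suppose they preserve a proper nonzero subspace $E$. Regard $E$ as a sequence of real subspaces, and let $J$ be its stabilizer in $\operatorname{Aut}(\mathfrak g)$. Simplicity gives $\dim J<d$. The path $\gamma$ is at negligible distance from $J$.

Over $\mathbb R$, such a stabilizer is a closed submanifold of matrix space. So for each $E$ and $b>0$ there is $r>0$ such that every matrix of norm at most $b$, within Euclidean distance $r$ of the stabilizer, has a unique nearest point on it. This is a first-order statement. Take $b\in\mathbb k$ large enough to bound $\gamma$. Transfer supplies $r\in\mathbb k$, which is not negligible.

Nearest-point projection now gives a path $\gamma_0$ in $J$ with $\gamma-\gamma_0$ negligible. Resolve it by induction and apply (8). The matrices $e^{sX_i}$, for $|s|\le1$, are moderate because they are values of bounded words in $\gamma_0$. Also, $\alpha_i-e^{s_iX_i}$ and $\zeta-I$ are negligible. Lemmas A.3 and A.2 resolve these paths, and hence $\gamma$.

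**Step 5 (The irreducible case: bounded segments).** Suppose there is no such $E$. Then $\gamma-I$ is not uniformly negligible. Applying Lemma A.2 to an initial piece gives a bounded, non-negligible $Y\in\mathfrak g$ with $\sigma_Y\prec\gamma$.

By irreducibility, there are $g_1,\dots,g_d\in S^{[d]}$ such that the $(g_aY)^\flat$ form a basis. The matrix with columns $g_aY$ is moderate and has moderate inverse. Shrink these vectors by a power of $R$, and apply Lemma A.2 to their segments. By (6), for a constant $C_1$,
$$\sigma_Z\prec\gamma\qquad\text{whenever }\|Z\|\le R^{-C_1}.\tag{10}$$

We claim that, after a moderate conjugation, all segments with bounded generators are $\prec\gamma$. This follows from (10) if $R$ is bounded.

Otherwise take $h$ from (9). The hyperbolic part of an automorphism is conjugate into $\exp(\operatorname{ad}\mathfrak a)$. Transfer this fact to $\mathbb k$ and apply it to $h^\flat$. After a moderate conjugation, its hyperbolic part is $\exp(\operatorname{ad}W)$ with $W\in\mathfrak a$. Property (10) persists with a larger $C_1$. By (9), $W/\log R$ has a finite nonzero limit $\overline W$.

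Let $\mathfrak u^\pm$ be the sums of the restricted root spaces with $\pm\beta(\overline W)>0$. They are preserved by $h^\flat$. On $\mathfrak u^+$, the inverse of $h^\flat$ is moderate and has spectral radius at most $R^{-c'}$ for a constant $c'>0$. Schur triangularization gives
$$\|(h^\flat)^{-l}|_{\mathfrak u^+}\|\le C_lR^{C-c'l},$$
with $C$ independent of $l$. Since $h-h^\flat$ is negligible, a sufficiently large constant power $h^{-l}$ sends the unit ball of $\mathfrak u^+$ into the range of (10). Conjugating back gives $\sigma_Z\prec\gamma$ for bounded $Z\in\mathfrak u^+$. The same holds for $\mathfrak u^-$.

These two fixed subspaces generate a nonzero ideal, hence all of $\mathfrak g$. Apply Lemma A.2 to short segments along their bases. The resulting lattice contains every bounded vector of $\mathfrak g$, and (6) proves the claim.

**Step 6 (The irreducible case: the whole path).** If $G$ is compact, its universal cover is compact. Lemma A.4 and Step 5 resolve $\gamma$.

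Suppose $G$ is noncompact. We show that the following segments are $\prec\gamma$:

- those generated by moderate restricted root vectors;
- those generated by multiples of coroots of size $O(\log R)$.

For bounded $R$, this is Step 5. Otherwise, every element of $K_0$ is a value of a bounded word, by Step 5. The Cartan decomposition of $h$ shows that some $\exp(\operatorname{ad}W')$ is also such a value, with $W'\in\mathfrak a$ and $\|W'\|\ge c''\log R$.

The Weyl group acts irreducibly on $\mathfrak a$. For each root $\beta$, some Weyl conjugate of $W'$ therefore has $\beta$-value of order $\log R$ in absolute value. Conjugation by a bounded power of its exponential, or of the inverse, turns bounded root segments into arbitrary moderate ones.

For coroots, use the associated homomorphisms from $\mathrm{SL}_2(\mathbb R)$. If $u_+$ and $u_-$ denote upper and lower elementary matrices, then
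$$\operatorname{diag}(b,b^{-1})=u_-(-x/b)\,u_+(x)\,u_-(x)\,u_+(-x/b),\qquad x=\sqrt{b-1}.$$
The parameters vanish at $b=1$ and are continuous and moderate for $1\le b\le R^C$. This gives the second class of segments.

Finally, write the Iwasawa decomposition $\gamma(\tau)=k(\tau)a(\tau)n(\tau)$. Here $\|\log a\|=O(\log R)$ and $n$ is moderate. The coordinates of $n$ as an ordered product along root vectors are polynomial, hence moderate. So $a$ and $n$ are bounded words in a bounded family $\Sigma$ of the segments just obtained, and $\gamma\asymp\{k\}\cup\Sigma$. Since $\dim K_0<d$, induction resolves $k$. ∎

### A.6 Proof of Theorem 3.2

It suffices to find bounded constants for an arbitrary sequence of regions $A\subseteq\Omega$. Theorem 3.1 gives a product $\Phi(t)=\prod_{i=1}^K\exp(t_iX_i)$, with support $P_0$, such that
$$A\subseteq P_0\subseteq A':=A^{[C(d)]}.$$
The regions $A'$ lie in a fixed compact set.

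**Step 1 (Invariant lattices).** Call a frame *admissible* if its segments lie in a bounded power of $A$ and its lattice is invariant under $\operatorname{Ad}(A^{[1]})$.

Any finitely many bounded vectors whose segments lie in a bounded power of $A$ belong to an admissible lattice. Indeed, by Lemma A.1, their conjugates under all powers of $A$ span a finitely generated $\mathcal O$-module. It is invariant, and it has a basis consisting of such conjugates.

For a basis vector $Y$ and a small constant $t$, we have $\operatorname{ad}Y=t^{-1}\log\operatorname{Ad}(e^{tY})$. By the contour formula and Cayley–Hamilton, this is a polynomial in $\operatorname{Ad}(e^{tY})$ with bounded real coefficients. The module is therefore closed under brackets.

**Step 2 (Commutators).** We find an admissible frame such that all commutators of elements of $A'$ lie in a bounded power of $V=\exp B(1)$.

Let $J$ be the closed group generated by the limit points of $A'$. It is connected, because those limit points form a connected set containing $e$. Choose an admissible lattice $\Lambda$ for which
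$$\mathfrak n=\{\lim Y:Y\in\Lambda\}$$
has maximal dimension. This is an ideal of $\operatorname{Lie}(J)$. By Step 1, it contains the limit of every bounded vector whose segment lies in a bounded power of $A$.

Since $A$ is open, we may enlarge $\Lambda$ so that $V$ is a neighborhood of $e$ in $G$. Choose a path $(g,h)$ in $A'\times A'$ through a sufficiently fine net. Then every commutator lies in $c([0,1])V$, where $c=ghg^{-1}h^{-1}$.

The paths $g,h$ approach $J$ uniformly. Project them onto $J$, lift them to its universal cover $\tilde J$, and let $\tilde c$ be the commutator of the lifts. The commutator map descends to a continuous map $J\times J\to\tilde J$. Thus $\tilde c$ stays in a fixed compact set, however much the lifts wind.

The connected subgroup $N\subseteq\tilde J$ with Lie algebra $\mathfrak n$ is closed and simply connected. Fix a linear complement $\mathfrak m$ of $\mathfrak n$ and a small constant $\varepsilon$. In a tubular neighborhood of $N$, write
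$$\tilde c(\tau)=n(\tau)\exp Y(\tau),\qquad n(\tau)\in N,\quad Y(\tau)\in\mathfrak m.$$
Stop when $\|Y\|$ first reaches $\varepsilon$, if it ever does.

The path $n$ stays in a fixed compact set. By Lemma A.4, a surjective reparametrization $n\circ s$ is a bounded word in segments along a basis of $\mathfrak n$. Replace this basis by vectors of $\Lambda$ that converge to it. We get a path $n'$ in a bounded power of $V$, such that
$$\zeta=(n')^{-1}(c\circ s)$$
approaches $\exp(Y\circ s)$ uniformly.

The path $\zeta$ lies in a bounded power of $A$, and Lemma A.2 applies to it. Hence every limit of $\log\zeta$ belongs to $\mathfrak n$. This rules out $\|Y\|=\varepsilon$, so the entire path was traversed. Enlarging $\Lambda$ to include the lattice of $\zeta$ proves the assertion.

**Step 3 (The measure).** Let $Y_a$ be the resulting frame. Let $\kappa$ be the block law with generators $rY_a$, for a small constant $r$. For each constant $m$, there is a probability measure $\kappa'$ with
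$$\delta_v*\kappa\le C\kappa'\qquad(v\in V^{[m]}).\tag{11}$$

To check this, let $\kappa_b$ be the image under $\exp$ of the uniform law on $B(b)$. The uniform local Jacobian bounds give $\kappa\le C\kappa_{2r}$. They also give $\delta_v*\kappa_{2r}\le C\kappa_{6r}$ for $v\in V_0:=\exp B(2r)$.

A fine net of $B(6r)$ covers $V_0^2$ by boundedly many left translates of $V_0$. Iteration gives $V^{[m]}\subseteq FV_0$ with $|F|$ bounded. Then (11) holds with $\kappa'=\operatorname{Unif}(F)*\kappa_{6r}$.

Let $\nu$ be the law of $\Phi(t)x$, where $t$ is uniform on $[-1,1]^K$ and $x\sim\kappa$ is independent. This is a block law whose support $P$ contains $A$ and lies in a bounded power of $A$.

By Step 2 and invariance of $\Lambda$, we can reorder a bounded product of the factors $\exp(t_iX_i)$ at the cost of a bounded power of $V$ on the right. Thus each $g\in P^{[3]}$ has an associated $u\in[-3,3]^K$ with
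$$g\Phi(t)\in\Phi(t+u)V^{[m]}\qquad\text{for all }t\in[-1,1]^K.$$
Let $\nu'$ be the law of $\Phi(t)x'$, with $t$ uniform on $[-4,4]^K$ and $x'\sim\kappa'$ independent. Conditioning on $t$ and using (11) gives $\delta_g*\nu\le4^KC\nu'$. Since $P^{[3]}$ is symmetric, (3) follows. ∎

### A.7 Proofs of the learning results

**Proof of Corollary 4.2.** For integers $l\ge1$, put $A_l=\{g\in\Omega:\Delta(g)<l\lambda\}$. Choose $k$ maximizing $e^{-k/2}\mu(A_k)$. The Gibbs inequality gives, for every $Q$ on $\Omega$,
$$\lambda^{-1}\mathbb E_Q\Delta-H(Q)\ge-\log\sum_{l\ge1}e^{1-l}\mu(A_l)\ge\frac k2-\log\mu(A_k)-C.\tag{12}$$

Choose finitely many components $O_i$ of $A_k$, including that of $e$, which carry at least half its measure. Pick $a_i\in O_i$, using $e$ for its own component. Apply Theorem 3.2 to the region $A=\bigcup_iO_ia_i^{-1}\subseteq\Omega\Omega^{-1}$, obtaining $\nu_0$ with support $P$.

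Take a maximal set $F\subseteq\{a_i\}$ containing $e$ for which the translates $Pa$, $a\in F$, are disjoint. Each $O_i$ then lies in $AP^{-1}PF\subseteq P^{[3]}F$. Hence $\mu(A_k)\le2|F|\mu(P^{[3]})$.

By (4), the law $\nu=\nu_0*\operatorname{Unif}(F)$ has density at most $2C/\mu(A_k)$. By (1), its defect is at most $(2C+1)k\lambda$ on its support. Compare with (12) and enlarge $C$. ∎

**Proof of Theorem 4.3.** The operator $T$ is an $L^2$ contraction, and $\mathbb E\hat f_Q=\mathbb E_{g\sim Q}T(f\circ g^{-1})$. Therefore
$$\mathbb E\|\hat f_Q-f\|^2\le2\|Tf-f\|^2+2\sup_{g\in\operatorname{supp}Q}\|f\circ g-f\|^2+\|k_Q\|^2/n.$$
Apply this to the block law supplied by Theorem 3.2 with $\Omega=G$. The function $g\mapsto\|f\circ g-f\|$ is symmetric and subadditive, and (5) gives $\|k_\nu\|\le C\|k_Q\|$. So block laws of bounded length attain the stated infimum up to a constant factor.

It remains to discretize these laws, whose generators may be arbitrarily large. We claim that they have a $\delta$-net of size $\delta^{-C}$ in the Wasserstein-1 distance, for $\delta\le1/2$. The operator-norm distance is bi-invariant, so errors add under convolution and it suffices to treat one block.

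Write its generator as $U\operatorname{diag}(ix)U^*$ with $x\in\mathbb R^p$. The unitary $U$ has a $\delta$-net of polynomial size. The diagonal law has Fourier coefficients $\operatorname{sinc}(q\cdot x)$ for $q\in\mathbb Z^p$. By Fejér approximation, two such laws are $O(\delta)$ apart if their coefficients agree to $O(\eta)$ for $\|q\|_\infty\le\delta^{-2}$, where $\eta=\delta^{2p+1}$.

Cut $\mathbb R^p$ by the hyperplanes $q\cdot x=b$, for these $q\ne0$ and $b\in\eta\mathbb Z\cap[-1/\eta,1/\eta]$. There are polynomially many faces in $1/\delta$. On each face, every relevant coefficient varies by $O(\eta)$. Choosing one generator in $\mathfrak g$ from each occupied pair of a unitary cell and a face proves the claim.

Take $\delta=1/(L\sqrt n)$. Replacing a law by its representative changes its estimator by at most $n^{-1/2}$ uniformly. Fit these $M\le(Ln)^C$ estimators on the first $n$ observations and clip them to $[-1,1]$. Select the one with least squared error on the other $n$ observations.

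For bounded responses, hold-out selection has expected $L^2$ error at most twice that of the best candidate, plus $C(1+\log M)/n$ (Györfi et al., 2002, Theorem 7.1). This proves the result. ∎
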